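# Heavy-Ball Momentum on Nonconvex Losses: Tight Complexity at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the unmodified Heavy-Ball (HB) method finds an $\varepsilon$-stationary point of a nonconvex loss with higher-order smoothness. The method has a constant step size and constant momentum, never restarts, and returns an average of its iterates. Its continuous time limit needs time $O(\varepsilon^{-7/4})$, and whether a simple discretization keeps this rate was posed as an open question. We show that when the first $p$ derivatives of the loss are Lipschitz, optimally tuned HB needs $\Theta(\varepsilon^{-7/4-1/(4p)})$ iterations. On analytic losses it attains $\varepsilon^{-7/4}$ up to logarithmic factors. The upper bound comes from a corrected energy whose discretization error has order $p$. The lower bound uses an exact traveling wave solution of HB, and shows that no order of smoothness lets HB reach the optimal first-order rate $\varepsilon^{-5/3}$. We also prove that the largest step size guaranteeing convergence with momentum $\beta$ has order $(1-\beta)^{2/(p+1)}$.

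## 1 Introduction

The Heavy-Ball method (Polyak, 1964) is a standard way to train nonconvex models, usually with momentum close to one. Its classical guarantee is nevertheless the same as that of gradient descent: $O(\varepsilon^{-2})$ iterations to find a point with $\|\nabla f\|\le\varepsilon$. Faster methods exist. They need $O(\varepsilon^{-7/4})$ gradients when the Hessian is Lipschitz, and $\tilde O(\varepsilon^{-5/3})$ when the third derivative is Lipschitz too (Carmon et al., 2017; Li and Lin, 2023). However, they add restarts or negative curvature steps, so they do not tell us what momentum achieves by itself.

Continuous time gives a partial answer. Okamura et al. (2024) proved that an average of the solution of
$$\ddot x+\gamma\dot x+\nabla f(x)=0 \tag{1}$$
is $\varepsilon$-stationary within time $O(\varepsilon^{-7/4})$ when the friction is $\gamma\asymp\varepsilon^{1/4}$. They asked for a discretization with the same rate. They also suggested that it would probably have to differ from HB, because small friction forces HB to take very small steps.

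Many losses in learning have bounded derivatives of high order, and this raises two questions. Can such smoothness close the gap between HB and Eq. (1)? Can it take HB further, to the optimal rate $\varepsilon^{-5/3}$? We answer both by finding the exact exponent at every order of smoothness.

**Contributions.** Suppose that the first $p\ge2$ derivatives of the loss are Lipschitz.

1. We construct a corrected energy that decreases along HB (Theorem 2.1). It gives the dimension-free complexity $O(p^3\varepsilon^{-7/4-1/(4p)})$ (Theorem 2.2), and $\tilde O(\varepsilon^{-7/4})$ for analytic losses (Corollary 2.3).
2. We prove a matching lower bound for every step size, momentum and averaging rule (Theorem 3.2). Its main ingredient is a loss, with bounded derivatives of all orders, on which a wave of oscillations slows HB down (Theorem 3.1).
3. We identify the largest safe step size, $\eta\asymp(1-\beta)^{2/(p+1)}$ (Corollary 3.3).

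### 1.1 Related Works

**Nonconvex acceleration.** Carmon et al. (2017) and Jin et al. (2018) combined momentum with negative curvature steps. Li and Lin (2023) and Marumo and Takeda (2025) used restarts. The rate $\varepsilon^{-7/4}$ has since been obtained for Nesterov momentum with random coefficients (Hermant et al., 2026), for a new restart-free scheme (Ushiyama and Sato, 2026), and for gradient descent with a special step size rule (He and Jiang, 2026). Zhou (2026) proved that the exponents $7/4$ for $p=2$ and $5/3$ for $p\ge3$ are optimal among deterministic first-order methods. For HB itself, the best published bound that we know is $O(\varepsilon^{-2})$, under the condition $\eta<2(1-\beta)/L$ for an $L$-Lipschitz gradient (Zavriev and Kostyuk, 1993; Ochs et al., 2014). Goujaud et al. (2023) showed that HB can cycle even under higher-order smoothness. Their smooth examples use a dilation, which enlarges the initial gap. We keep the gap fixed.

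**Modified energies.** Symplectic and symmetric integrators nearly conserve a modified energy to high order (Benettin and Giorgilli, 1994; Hairer et al., 2006). França et al. (2021) applied this theory to dissipative systems in optimization. Skeel and Hardy (2001) computed modified energies from differences of the numerical trajectory. Our energy is in this tradition. We need its error to be dimension-free, quadratic in the velocity and the gradient, and of order $p$ under only $p$ Lipschitz derivatives, so we prove the estimate from scratch. We also use the classical gradient–velocity cross term (Haraux and Jendoubi, 1998). The passage from small velocities to a stationary average follows Li and Lin (2023) and Okamura et al. (2024).

### 1.2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a multilinear map. For $p\ge2$, let $\mathcal F_p$ be the set of pairs $(f,x_0)$, in any finite dimension, with $f\in C^{p+1}$ and
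$$f(x_0)-\inf f\le1,\qquad \|\nabla^jf(x)\|\le1\quad\text{for all }x\text{ and }2\le j\le p+1 .$$
The unit bounds are a normalization. If the gap is $\Delta$ and $\|\nabla^jf\|\le L_j$, then $f(\cdot/\Lambda)/\Delta$ satisfies them with $\Lambda=\max_j(L_j/\Delta)^{1/j}$.

**Heavy-Ball method.** For a step size $\eta>0$ and momentum $\beta\in[0,1)$, HB is
$$x_{k+1}=x_k-\eta\nabla f(x_k)+\beta(x_k-x_{k-1}),\qquad x_{-1}=x_0. \tag{2}$$
Define the time step $h$ and the friction $\gamma$ by
$$h^2=\frac{2\eta}{1+\beta},\qquad \gamma h=\frac{2(1-\beta)}{1+\beta}.$$
Then $h^2/2\le\eta\le h^2$ and $1-\beta\le\gamma h$. We also put $\theta=(1-\beta)/\eta=\gamma/h$. With $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $v_k=(x_{k+1}-x_k)/h$, the recursion (2) is equivalent to
$$v_k-v_{k-1}=-hg_k-\gamma h\,\frac{v_k+v_{k-1}}2. \tag{3}$$

**Complexity.** Let $N_p(\varepsilon)$ be the least $N$ for which some $(\eta,\beta)$ has the following property: for every $(f,x_0)\in\mathcal F_p$, the convex hull of $x_0,\dots,x_N$ contains a point with $\|\nabla f\|\le\varepsilon$. A lower bound on $N_p$ thus covers averages chosen in hindsight. Our upper bound uses a plain window average.

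## 2 Acceleration of HB and Energy Error Analysis

**Intuition of our approach.** Along Eq. (1), the energy $f(x)+\frac12\|\dot x\|^2$ decreases at rate $\gamma\|\dot x\|^2$. This is a consequence of the chain rule $\frac{d}{dt}f(x)=\langle\nabla f(x),\dot x\rangle$. In discrete time the chain rule has an error, which can add energy. If the error has order $h^p$, friction absorbs it as soon as $h^p\lesssim\gamma$. With $\gamma=\varepsilon^{1/4}$ we may then take $h\asymp\varepsilon^{1/(4p)}$, and time $\varepsilon^{-7/4}$ costs $\varepsilon^{-7/4-1/(4p)}$ iterations.

**Overview of our approach.** We multiply Eq. (3) by a high-order central difference of the iterates. Let $m=\lceil p/2\rceil$ and, for any sequence $y$, define
$$\mathcal Dy_k=\sum_{j=1}^m\alpha_j(y_{k+j}-y_{k-j}),\qquad \alpha_j=\frac{(-1)^{j+1}(m!)^2}{j\,(m-j)!\,(m+j)!}.$$
This is the derivative at $k$ of the polynomial interpolating $y_{k-m},\dots,y_{k+m}$. In particular, it is exact on polynomials of degree at most $p$, and $\sum_j2j\alpha_j=1$. Also $|\alpha_j|\le1/j$.

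Because $\mathcal D$ is antisymmetric, both the inertial term and $\mathcal Df_k$ telescope. They are the increments of
$$T_k=\sum_{j=1}^m\alpha_j\Big(\sum_{i=k-j+1}^{k+j-1}\langle v_k,v_i\rangle-\sum_{i=k-j+1}^{k-1}\langle v_i,v_{i+j}\rangle\Big),\qquad U_k=\sum_{j=1}^m\alpha_j\sum_{i=k-j+1}^{k+j}f_i .$$
Our corrected energy is
$$H_k=T_k+U_k+\frac\gamma2\langle g_{k+1},v_k\rangle. \tag{4}$$
Iterates with index below $-1$ are defined by running the recursion backward, which is possible when $\beta>0$. These quantities appear only in the analysis. Proofs are in Appendix A.

### 2.1 Energy Decay at an Arbitrary Order of Smoothness

**Theorem 2.1 (Energy decay).** *There is an absolute constant $c\in(0,1)$ such that the following holds. Let $p\ge2$, $0<\gamma\le c$ and $h\le cp^{-3}\gamma^{1/p}$. For every $(f,x_0)\in\mathcal F_p$ and every $k\ge0$,*
$$H_k-H_{k-1}\le-\frac{\gamma h}4\big(\|v_k\|^2+\|g_k\|^2\big).$$
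*Moreover, $\sum_{k\ge0}(\|v_k\|^2+\|g_k\|^2)\le 6/(\gamma h)$.*

**Theorem 2.2 (Upper bound).** *Let $p\ge2$ and $\varepsilon\le c^4$. Set*
$$\gamma=\varepsilon^{1/4},\qquad h=cp^{-3}\varepsilon^{1/(4p)},\qquad n=\lceil1/(\gamma h)\rceil,\qquad N=\lceil96\,\varepsilon^{-7/4}/h\rceil .$$
*Draw $k$ uniformly from $\{0,\dots,N-1\}$ and let $\bar x=\frac1n\sum_{i=k}^{k+n-1}x_i$. Then $\mathbb E\|\nabla f(\bar x)\|\le\varepsilon$ for every $(f,x_0)\in\mathcal F_p$. Consequently,*
$$N_p(\varepsilon)=O\big(p^3\varepsilon^{-7/4-1/(4p)}\big),$$
*with an absolute implied constant.*

**Remark 1.** The index $k$ can be drawn before the run. The algorithm is then Eq. (2) followed by an average of its last $n$ iterates. It uses no function values and makes no decision based on the loss.

**Remark 2.** Theorem 2.1 holds for all time. It compares only energies and never requires the iterates to stay near a solution of Eq. (1).

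### 2.2 HB with $p=3$, $p=4$ and Analytic Losses

| Smoothness | Best first-order method | HB, earlier bound | HB, this work |
|---|---|---|---|
| $p=3$ | $\tilde\Theta(\varepsilon^{-5/3})$ | $O(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-11/6})$ |
| $p=4$ | $\tilde\Theta(\varepsilon^{-5/3})$ | $O(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-29/16})$ |
| any $p\ge3$ | $\tilde\Theta(\varepsilon^{-5/3})$ | $O(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-7/4-1/(4p)})$ |
| analytic | $\tilde O(\varepsilon^{-5/3})$ | $O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-7/4})$ |

*Table 1: Gradient evaluations needed to find an $\varepsilon$-stationary point.*

For $p=2$ we have $T_k=\frac12\|v_k\|^2$ and $U_k=\frac12(f_k+f_{k+1})$. Correction terms first appear for $p=3$ and $p=4$, where
$$T_k=\tfrac12\|v_k\|^2-\tfrac1{12}\langle v_k-v_{k-1},v_{k+1}-v_k\rangle,\qquad U_k=\tfrac7{12}(f_k+f_{k+1})-\tfrac1{12}(f_{k-1}+f_{k+2}).$$
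Since Theorem 2.2 depends only polynomially on $p$, we can also let the order grow with the accuracy.

**Corollary 2.3 (Analytic losses).** *Fix $M\ge1$. Suppose $f(x_0)-\inf f\le1$ and $\|\nabla^jf\|\le M^jj!$ for all $j\ge2$. With parameters depending only on $M$ and $\varepsilon$, HB returns $\bar x$ with $\mathbb E\|\nabla f(\bar x)\|\le\varepsilon$ in $O(\varepsilon^{-7/4}\log^{19/4}(1/\varepsilon))$ iterations.*

For example, by Cauchy's estimates the derivative bounds hold with an absolute $M$ for $f(x)=\frac1{4n}\sum_{i=1}^n(\tanh\langle a_i,x\rangle-b_i)^2$ when $\|a_i\|,|b_i|\le1$.

## 3 Limits of HB through a Traveling Wave

Two simple obstructions constrain the parameters. If $\theta$ is large, HB is slow on a gentle slope. If $h^p\gg\gamma$, small ripples placed at the iterates supply energy forever. These leave open the regime of small steps and small friction, where one might hope for the rate $\varepsilon^{-5/3}$. For $p\ge3$, no oracle lower bound can exclude that rate, because other methods achieve it. We need a construction specific to HB.

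**The hard loss.** Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $\sigma(t)=\int_0^t\chi$. Then $\sigma$ is nondecreasing, $|\sigma|\le2$, $\sigma(t)=t$ on $[-1,1]$, and $\sigma$ is constant on each side of $(-2,2)$. Up to cutoffs, our loss is
$$-Fz+\frac12\sum_j\sigma(z-js)\,w_j^2 .$$

**The dynamics.** The coordinate $z$ advances by $s$ per iteration. The coordinate $w_j$ has negative curvature and grows until $z$ passes $js$. After that it oscillates. Together these coordinates exert a constant drag on $z$ and keep its speed small. Averaging the iterates removes the oscillations, but it also removes the drag and exposes the slope $F$. So no average is stationary.

### 3.1 Lower Bounds for HB

Proofs are in Appendix B.

**Theorem 3.1 (Traveling wave).** *There are absolute constants $c_0\in(0,1)$ and $C_0,C_1,\dots$ such that the following holds. If $h\le c_0$ and $0<\gamma\le\omega\le c_0$, there are a $C^\infty$ function $f$ and a starting point with $\|\nabla^jf\|\le C_j$ for all $j\ge0$, such that $\|\nabla f\|\ge\omega^4/4000$ on the convex hull of the iterates with indices $0,\dots,\lfloor1/(h\omega^7)\rfloor$.*

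**Theorem 3.2 (Tight complexity).** *For every fixed $p\ge2$, as $\varepsilon\to0$,*
$$N_p(\varepsilon)=\Theta\big(\varepsilon^{-7/4-1/(4p)}\big).$$
*Moreover, there is one sequence $(M_j)$ such that every choice of $(\eta,\beta)$ needs $\Omega(\varepsilon^{-7/4})$ iterations on the class of functions with $\|\nabla^jf\|\le M_j$ for all $j\ge0$.*

**Comparison with optimal methods.** The optimal exponent is $5/3$ for all $p\ge3$. The exponent of HB improves with every further derivative, but it stays above $7/4$. Smoothness reduces the discretization error and has no effect on the wave.

**Corollary 3.3 (Step size threshold).** *For every $p\ge2$ there are constants $0<a_p<b_p$ such that, for all $\beta\in[0,1)$:*

1. *If $\eta\le a_p(1-\beta)^{2/(p+1)}$, then $\nabla f(x_k)\to0$ for every $(f,x_0)\in\mathcal F_p$.*
2. *If $\eta\ge b_p(1-\beta)^{2/(p+1)}$, then $\inf_k\|\nabla f(x_k)\|>0$ for some $(f,x_0)\in\mathcal F_p$ in dimension two.*

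## 4 Conclusion

We have found the complexity of HB with constant parameters at every order of smoothness. Its exponent is a sum of two terms. The term $1/(4p)$ is the cost of discretization, and it shrinks to a polylogarithmic factor for analytic losses. The term $7/4$ persists for arbitrarily small steps and infinitely differentiable losses.

**Limitations and future directions.** The bounds are tight in $\varepsilon$. We have not optimized their dependence on $p$ or on the individual smoothness constants. Our hard losses are $C^\infty$ but not analytic, so Corollary 2.3 is only an upper bound. The lower bound uses a dimension that depends on $\varepsilon$ and $h$, and it covers constant parameters and convex combinations of iterates. Schedules, extrapolated outputs and Nesterov momentum under higher-order smoothness are not treated here.

## References

- G. Benettin and A. Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. *J. Stat. Phys.*, 1994.
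- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.
- G. França, M. Jordan and R. Vidal. On dissipative symplectic integration with applications to gradient-based optimization. *J. Stat. Mech.*, 2021.
- B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- E. Hairer, C. Lubich and G. Wanner. *Geometric Numerical Integration*. Springer, 2006.
- A. Haraux and M. A. Jendoubi. Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. *J. Differential Equations*, 1998.
- C. He and X. Jiang. Gradient descent achieves $O(\varepsilon^{-7/4})$ convergence. arXiv:2611.31917, 2026.
- J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre and I. Waldspurger. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504, 2026.
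- C. Jin, P. Netrapalli and M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018.
- H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR*, 2023.
- N. Marumo and A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. *Math. Program.*, 2025.
- P. Ochs, Y. Chen, T. Brox and T. Pock. iPiano: inertial proximal algorithm for nonconvex optimization. *SIAM J. Imaging Sci.*, 2014.
- K. Okamura, N. Marumo and A. Takeda. Heavy-ball differential equation achieves $O(\varepsilon^{-7/4})$ convergence for nonconvex functions. arXiv:2406.06100, 2024.
- B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
- R. Skeel and D. Hardy. Practical construction of modified Hamiltonians. *SIAM J. Sci. Comput.*, 2001.
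- K. Ushiyama and S. Sato. A restart-free accelerated algorithm for nonconvex minimization: continuous- and discrete-time analysis. arXiv:2606.30050, 2026.
- S. Zavriev and F. Kostyuk. Heavy-ball method in nonconvex optimization problems. *Comput. Math. Model.*, 1993.
- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

# Appendix

- Appendix A proves the energy estimate and the upper bounds of Section 2.
- Appendix B constructs the hard losses and proves the results of Section 3.

## A Proofs for Section 2

### A.1 Proof of Theorem 2.1

Here $O(\cdot)$ hides absolute constants, and $c$ is taken small relative to them. Shift $f$ so that $\inf f=0$, and put
$$A_k=(\|v_k\|^2+\|g_k\|^2)^{1/2},\qquad E_k=f_k+\tfrac12\|v_k\|^2 .$$
A nonnegative function with 1-Lipschitz gradient satisfies $\|\nabla f\|^2\le2f$. Hence $A_k^2\le2E_k$. Since $\gamma h<2$ we have $\beta>0$, and Eq. (3) holds for all $k\in\mathbb Z$ after the backward extension.

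**Step I.** We compare $H_k$ with $E_k$. Eq. (3) and $\|g_{k+1}-g_k\|\le h\|v_k\|$ give
$$\|v_{k+1}-v_k\|+\|g_{k+1}-g_k\|\le2h(A_k+A_{k+1}).$$
Thus $A_{k\pm1}\le\frac{1+2h}{1-2h}A_k$. Since $ph\le c$, for $|i-k|\le p+1$ we obtain
$$A_i\le2A_k,\qquad \|v_i-v_k\|=O(phA_k),\qquad |f_i-f_k|=O(phA_k^2). \tag{5}$$
The last estimate uses $\|x_i-x_k\|=O(phA_k)$ and $|f_i-f_k|\le\|g_k\|\|x_i-x_k\|+\frac12\|x_i-x_k\|^2$.

Let
$$\tilde v_k=\frac{\mathcal Dx_k}h=\sum_{j=1}^m\alpha_j\sum_{i=k-j}^{k+j-1}v_i .$$
The coefficients in $\tilde v_k$ and in $U_k$ sum to $1$, and those in $T_k$ sum to $1/2$. In each case their absolute values sum to $O(p)$. Eq. (5), with $p^2h\le c$ and $\gamma\le c$, therefore gives for every $k$
$$\|\tilde v_k-v_k\|=O(cA_k),\qquad |H_k-E_k|=O(cA_k^2)\le E_k/3. \tag{6}$$

**Step II.** We compute the increment of $H_k$. Fix $j$, and write $S_k=\sum_{i=k-j+1}^{k+j-1}\langle v_k,v_i\rangle$ and $\pi_i=\langle v_i,v_{i+j}\rangle$. Then
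$$\Big\langle v_k-v_{k-1},\sum_{i=k-j}^{k+j-1}v_i\Big\rangle=S_k-S_{k-1}-(\pi_{k-1}-\pi_{k-j}),$$
and $\pi_{k-1}-\pi_{k-j}$ is the increment of $\sum_{i=k-j+1}^{k-1}\pi_i$. Summing over $j$ with weights $\alpha_j$ yields $\langle v_k-v_{k-1},\tilde v_k\rangle=T_k-T_{k-1}$. Directly from the definitions, $\mathcal Df_k=U_k-U_{k-1}$. Taking the inner product of Eq. (3) with $\tilde v_k$ now gives
$$(T_k+U_k)-(T_{k-1}+U_{k-1})=-\gamma h\Big\langle\frac{v_k+v_{k-1}}2,\tilde v_k\Big\rangle+\mathcal Df_k-\langle g_k,\mathcal Dx_k\rangle. \tag{7}$$
The last two terms are the error in the chain rule. The next lemma is proved in Appendix A.1.1.

**Lemma A.1.** *If $A_k\le4$, then $|\mathcal Df_k-\langle g_k,\mathcal Dx_k\rangle|\le(192p^2h)^p\,hA_k^2$.*

By assumption, $(192p^2h)^p\le(96c)^p\gamma\le96c\gamma$. By Eqs. (5) and (6), the right side of Eq. (7) is therefore $-\gamma h\|v_k\|^2+O(c\gamma hA_k^2)$ when $A_k\le4$. For the cross term, Eq. (3) gives
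$$\langle g_{k+1},v_k\rangle-\langle g_k,v_{k-1}\rangle=\langle g_{k+1}-g_k,v_k\rangle+\langle g_k,v_k-v_{k-1}\rangle\le h\|v_k\|^2-h\|g_k\|^2+O(\gamma hA_k^2).$$
Adding $\gamma/2$ times this inequality to Eq. (7), we conclude that
$$A_k\le4\quad\Longrightarrow\quad H_k-H_{k-1}\le-\big(\tfrac12-O(c)\big)\gamma hA_k^2\le-\tfrac14\gamma hA_k^2. \tag{8}$$

**Step III.** We verify $A_k\le4$ by induction. Since $v_{-1}=0$, we have $E_{-1}\le1$, so $H_{-1}\le4/3$ by Eq. (6). Suppose $H_{k-1}\le4/3$. Then $E_{k-1}\le2$, hence $A_{k-1}\le2$, and Eq. (5) gives $A_k\le4$. So Eq. (8) applies and $H_k\le4/3$.

The decrease in Eq. (8) thus holds for all $k\ge0$. Since $H_k\ge0$ by Eq. (6), summation gives $\sum_{k\ge0}A_k^2\le16/(3\gamma h)\le6/(\gamma h)$. ∎

#### A.1.1 Proof of Lemma A.1

Let $\delta y_i=y_{i+1}-y_i$. Put $\lambda=32ph$ and $a=A_k/(16p)$. Then
$$a\lambda=2hA_k,\qquad 2ap\le\tfrac12,\qquad (1+2a)^p\le1+4ap\le2 .$$
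We will show that
$$\|\delta^jx_i\|\le a\,j!\,\lambda^j\qquad\text{whenever }j\ge1\text{ and }[i,i+j]\subset[k-m,k+m]. \tag{9}$$

*Interpolation.* Let $Q$ be the polynomial of degree at most $n\le p+1$ that interpolates $x$ at the nodes $i,\dots,i+n$. Suppose $\|\delta^lx_i\|\le a\,l!\,\lambda^l$ for $1\le l\le n$. Newton's formula is $Q(t)=\sum_{l=0}^n\binom{t-i}l\delta^lx_i$. On $[i,i+n]$, the $j$-th derivative of $\binom{t-i}l$ has absolute value at most $n^{l-j}/(l-j)!$ for $j\le l$. Hence, for $1\le j\le p+1$,
$$\frac{\|Q^{(j)}(t)\|}{j!}\le a\lambda^j\sum_{l\ge j}\binom lj(n\lambda)^{l-j}=\frac{a\lambda^j}{(1-n\lambda)^{j+1}}\le2a\lambda^j. \tag{10}$$
The last step uses $(j+1)n\lambda=O(p^3h)=O(c)$.

*Composition.* For a $C^q$ map $G$, Faà di Bruno's formula reads
$$\frac{(G\circ Q)^{(q)}}{q!}=\sum_{r=1}^q\frac1{r!}\sum_{\substack{j_1+\dots+j_r=q\\ j_1,\dots,j_r\ge1}}G^{(r)}(Q)\Big[\frac{Q^{(j_1)}}{j_1!},\dots,\frac{Q^{(j_r)}}{j_r!}\Big].$$
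The inner sum has $\binom{q-1}{r-1}$ terms. For $q\le p+1$, Eq. (10) therefore implies
$$\frac{\|(G\circ Q)^{(q)}\|}{q!}\le\lambda^q\sum_{r=1}^q\binom{q-1}{r-1}(2a)^r\|G^{(r)}(Q)\|. \tag{11}$$

*Proof of Eq. (9).* We use induction on $j$. For $j=1$, Eq. (5) gives $\|\delta x_i\|\le2hA_k=a\lambda$. The recursion can be written as
$$\delta^2x_i=-\eta g_{i+1}-(1-\beta)\delta x_i,$$
with $\eta\le h^2$ and $1-\beta\le h$. So $\|\delta^2x_i\|\le2h^2A_k+ha\lambda=2ha\lambda\le2a\lambda^2$.

Now let $j=n+2$, where $1\le n\le2m-2\le p-1$. Let $Q$ interpolate $x$ at $i+1,\dots,i+1+n$. By the induction hypothesis, Eq. (10) applies to $Q$. The difference $\delta^ng_{i+1}$ is an average of $(\nabla f\circ Q)^{(n)}$ over $[i+1,i+1+n]$. Eq. (11) with $G=\nabla f$ gives
$$\|\delta^ng_{i+1}\|\le n!\,\lambda^n\,2a(1+2a)^{n-1}\le4a\,n!\,\lambda^n .$$
Apply $\delta^n$ to the recursion. Since $\lambda\ge2h$,
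$$\|\delta^{n+2}x_i\|\le4h^2a\,n!\,\lambda^n+ha\,(n+1)!\,\lambda^{n+1}\le a\,(n+2)!\,\lambda^{n+2}.$$
This proves Eq. (9).

*The chain rule.* Let $P$ interpolate $x$ at $k-m,\dots,k+m$, and let $\varphi=f\circ P$. Its degree is at most $2m\le p+1$, so $P$ satisfies Eq. (10). We have $\varphi(i)=f_i$ at the nodes and $\varphi'(k)=\langle g_k,\mathcal Dx_k\rangle$. On $[k-m,k+m]$,
$$\|\nabla f(P)\|\le\|g_k\|+2ma\lambda\le2A_k .$$
Use Eq. (11) with $G=f$ and $q=p+1$, and separate the term $r=1$:
$$\frac{|\varphi^{(p+1)}|}{(p+1)!}\le\lambda^{p+1}\Big(4aA_k+2a\big((1+2a)^p-1\big)\Big)\le\tfrac92aA_k\lambda^{p+1}=9hA_k^2\lambda^p .$$
The operator $\mathcal D$ differentiates the degree $p$ Taylor polynomial of $\varphi$ at $k$ exactly. Bounding the remainder gives
$$|\mathcal Df_k-\varphi'(k)|\le2\sum_{j=1}^m|\alpha_j|j^{p+1}\cdot9hA_k^2\lambda^p\le18p\,(32p^2h)^p\,hA_k^2 .$$
Finally, $18p\le6^p$ for $p\ge2$. ∎

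### A.2 Proof of Theorem 2.2

Let $S=6/(\gamma hN)\le\varepsilon^{3/2}/16$. By Theorem 2.1 and $v_{-1}=0$, we have $\mathbb E\|v_{k+i}\|^2\le S$ for every fixed $i\ge-1$. Note also that $1/\gamma\le nh\le2/\gamma$.

Let $\bar g=\frac1n\sum_{i=k}^{k+n-1}g_i$. Summing Eq. (3) over the window gives
$$\bar g=-\frac{v_{k+n-1}-v_{k-1}}{nh}-\frac\gamma n\sum_{i=k}^{k+n-1}\frac{v_i+v_{i-1}}2,$$
so $\mathbb E\|\bar g\|\le3\gamma\sqrt S\le3\varepsilon/4$.

Next expand each $g_i$ around $\bar x$. The linear terms cancel in the average, and $\|\nabla^3f\|\le1$. Therefore
$$\|\nabla f(\bar x)-\bar g\|\le\frac1{2n}\sum_{i=k}^{k+n-1}\|x_i-\bar x\|^2\le\frac12\Big(h\sum_{i=k}^{k+n-1}\|v_i\|\Big)^2 .$$
The expectation of the right side is at most $\frac12(nh)^2S\le2S/\gamma^2\le\varepsilon/8$. Thus $\mathbb E\|\nabla f(\bar x)\|\le\varepsilon$. The method uses at most $N+n=O(p^3\varepsilon^{-7/4-1/(4p)})$ iterations. ∎

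### A.3 Proof of Corollary 2.3

Let $\varepsilon$ be small, $p=\lceil\log(1/\varepsilon)\rceil$ and $\Lambda=M(p+1)$. Since $j!\le(p+1)^j$ for $j\le p+1$, the pair $(f(\cdot/\Lambda),\Lambda x_0)$ belongs to $\mathcal F_p$. HB on this pair with step $\eta$ is a rescaling of HB on $f$ with step $\eta/\Lambda^2$. Apply Theorem 2.2 with accuracy $\varepsilon/\Lambda$. Since $(\Lambda/\varepsilon)^{1/(4p)}=O(1)$, the number of iterations is $O(p^3(\Lambda/\varepsilon)^{7/4})=O(p^{19/4}\varepsilon^{-7/4})$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Again $O(\cdot)$ hides absolute constants, and $c_0$ is chosen last. Put
$$s=h\omega^3,\qquad N=\lfloor1/(h\omega^7)\rfloor,\qquad \sigma_i=\sigma(is).$$
The following lemma gives the profile of the wave. It is proved in Appendix B.1.1.

**Lemma B.1.** *There is a real sequence $(W_i)_{i\in\mathbb Z}$ satisfying*
$$W_{i+1}-W_i=\beta(W_i-W_{i-1})-\eta\sigma_iW_i \tag{12}$$
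*such that, with $V_i=(W_{i+1}-W_i)/h$:*

1. $W_i^2\le18h\omega^5$ *for all $i$;*
2. $\omega^4/2\le\sum_i\chi(is)W_i^2\le2\omega^4$;
3. $\sum_{i\le N+3/s}W_i^2\le4$;
4. $\sum_{i\le3/s}V_i^2\le9\omega^4$.

**Step I.** We construct an exact solution with nonzero initial velocity. Let $J=\{j\in\mathbb Z:-3/s\le j\le N+3/s\}$ and $Z=2\omega^{-4}$, and set
$$F=\gamma\omega^3+\frac12\sum_i\chi(is)W_i^2\in[\omega^4/4,\,2\omega^4].$$
For $x=(z,w)\in\mathbb R\times\mathbb R^J$ define
$$\phi(z,w)=-FZ\,\sigma(z/Z)+\frac12\,\chi(\|w\|^2/9)\sum_{j\in J}\sigma(z-js)\,w_j^2 .$$
The function $\phi$ and each of its derivatives are bounded by constants depending only on the order. For the first term, this follows from $FZ\le4$ and $Z\ge1$. The second term is supported in $\|w\|^2\le18$. Its sum is a quadratic form in $w$ with a diagonal matrix, whose $l$-th derivative in $z$ has operator norm at most $\sup|\sigma^{(l)}|$. Fix an absolute constant $L\ge1$ with $\|\nabla^2\phi\|\le L$.

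In the region $|z|\le Z$, $\|w\|\le3$, we have
$$\partial_z\phi=-F+\frac12\sum_{j\in J}\chi(z-js)w_j^2,\qquad \partial_{w_j}\phi=\sigma(z-js)w_j. \tag{13}$$
Define
$$x_k^\circ=\big(ks,\ (W_{k-j})_{j\in J}\big).$$
For $0\le k\le N$ this point lies in the region, with $0\le z\le\omega^{-4}$ and, by item 3, $\|w\|\le2$. Every $j$ with $\chi((k-j)s)\ne0$ belongs to $J$, so $\partial_z\phi(x_k^\circ)=-\gamma\omega^3$. This is what Eq. (3) requires for the constant velocity $\omega^3$. The $w$ coordinates satisfy the recursion by Eq. (12). Hence $x^\circ$ obeys the HB recursion for $\phi$ at every step $0\le k\le N$. By item 4,
$$\|x_0^\circ-x_{-1}^\circ\|\le h\nu,\qquad\text{where }\nu=4\omega^2 .$$

**Step II.** We show that
$$\|\nabla\phi(x)\|\ge\omega^4/4000\quad\text{whenever}\quad\operatorname{dist}\big(x,\operatorname{conv}\{x_0^\circ,\dots,x_N^\circ\}\big)\le\omega^2/4. \tag{14}$$
Such a point $x=(z,w)$ lies in the region of Eq. (13). By item 1 we can write $w=\bar w+e$, with $\bar w_j^2\le18h\omega^5$ for all $j$ and $\|e\|\le\omega^2/4$.

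Let $I=\{j\in J:|z-js|\le\omega^2/1000\}$. Then $|I|\le1/(500h\omega)+1$, so
$$\|\bar w_I\|^2\le0.036\,\omega^4+18h\omega^5\le\omega^4/16 .$$
It follows that $\|w_I\|\le\omega^2/2$. For $j\notin I$ we have $|\sigma(z-js)|\ge\omega^2/1000$. So if $\|\nabla_w\phi\|<\omega^4/4000$, then $\|w_{J\setminus I}\|\le\omega^2/4$. In that case
$$\partial_z\phi\le-F+\tfrac12\|w\|^2\le-\tfrac14\omega^4+\tfrac5{32}\omega^4=-\tfrac3{32}\omega^4 .$$
This proves Eq. (14).

**Step III.** HB starts at rest, whereas $x^\circ$ does not. We add a coordinate $u$ that applies a force to $x$ for a short time and then switches it off. Fix the absolute constants
$$\tau=\frac1{6000L},\qquad r=\frac{\tau^2}{32},\qquad \mu=\frac r{4\sup|\chi'|}.$$
Let $n=\lceil\tau/h\rceil$. For small $c_0$ we have $\tau\le nh\le2\tau$, $n\le N$ and $\beta^n\ge1-nh\ge1/2$. For a vector $\xi$ to be chosen, set
$$f(u,x)=-\sigma(u)+\phi(x)+R_\xi(u,x),\qquad R_\xi(u,x)=\mu\,\chi(u/r)\,\sigma\big(\langle\xi,x-x_0^\circ\rangle/\mu\big).$$
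The choice of $\mu$ ensures $|\partial_uR_\xi|\le1/2$ everywhere.

We find $\xi$ and the starting point by a fixed point argument. Let $\mathcal K$ be the compact convex set of sequences $(\rho_k,q_k)_{0\le k<n}$ of scalars and vectors with $|\rho_k|\le1/2$ and $\|q_k\|\le\nu$. Given such a sequence, first define
$$u_{-1}=u_0=0,\qquad u_{k+1}-u_k=\beta(u_k-u_{k-1})+\eta(1-\rho_k).$$
For $0\le k\le n$ we have $kh^2/8\le u_k-u_{k-1}\le3kh^2/2$, and therefore $(kh)^2/16\le u_k\le3(kh)^2/2$. In particular $2r\le u_n\le1$, and $u_k\le r$ whenever $kh\le\tau/7$. The latter holds for at least $n/14$ indices $k<n$. Hence
$$\sum_{k=0}^{n-1}\beta^{n-1-k}\chi(u_k/r)\ge n/28. \tag{15}$$

Next define
$$d_0=-(x_0^\circ-x_{-1}^\circ),\qquad d_{k+1}=\beta d_k-\eta\big(q_k+\chi(u_k/r)\,\xi\big),$$
where $\xi$ is the unique vector for which $d_n=0$. By Eq. (15),
$$\|\xi\|\le\frac{28}n\Big(\frac{h\nu}\eta+n\nu\Big)\le\frac{84\nu}\tau,\qquad \|d_k\|\le h\nu+nh^2(\nu+\|\xi\|)\le170h\nu .$$
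Let $e_n=0$ and $e_{k-1}=e_k-d_k$. For $0\le k\le n$,
$$\|e_k\|\le340\tau\nu\le\min\{\nu/L,\ \omega^2/4\}.$$
Finally, put $x_k=x_k^\circ+e_k$ and
$$\rho_k'=\partial_uR_\xi(u_k,x_k),\qquad q_k'=\nabla\phi(x_k)-\nabla\phi(x_k^\circ).$$
The map $(\rho,q)\mapsto(\rho',q')$ is continuous and sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point. We use the corresponding $\xi$, $u_k$ and $x_k$.

For $0\le k\le n$ we have $\|x_k-x_0^\circ\|\le6$. Also $\|\xi\|=O(\omega^2)\le\min\{1,\mu/6\}$ for small $c_0$. Thus $\nabla_xR_\xi(u_k,x_k)=\chi(u_k/r)\xi$. Moreover, $\sigma'(u_k)=1$. The fixed point equations now say exactly that $(u_k,x_k)$ obeys the HB recursion for $f$ at the steps $0\le k<n$. It starts at rest, by the choice of $d_0$.

From step $n$ on, $u_k$ is nondecreasing and stays in $[2r,\infty)$, where $R_\xi$ and its gradient vanish. Since $e_n=e_{n-1}=0$, the HB iterates satisfy $x_k=x_k^\circ$ for $n\le k\le N$.

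Let $(u,x)$ be a convex combination of the iterates with indices $0,\dots,N$. Then $u\ge0$. If $u\le1$, we have $\partial_uf\le-1/2$. If $u>1$, then $\nabla_xf=\nabla\phi(x)$, and Eq. (14) applies because $\|e_k\|\le\omega^2/4$. In both cases $\|\nabla f\|\ge\omega^4/4000$. Since $r$ and $\mu$ are absolute and $\|\xi\|\le1$, all derivatives of $f$ have absolute bounds $C_j$. ∎

#### B.1.1 Proof of Lemma B.1

*Construction.* Let $i_0$ be the largest integer with $i_0s\le-2$. For $i\le i_0$ we have $\sigma_i=-\sigma(2)\le-1$. There Eq. (12) has the solution $\zeta^i$, where $\zeta>1$ solves
$$(\zeta-1)(\zeta-\beta)=\eta\,\sigma(2)\,\zeta .$$
The right side is at least $h^2/2$, and $1-\beta\le h$. This forces $\zeta\ge1+h/3$.

Set $W_i=B\zeta^i$ for $i\le i_0$ and extend the sequence by Eq. (12). Since $\sigma_i\le0$ for $i\le0$, the sequence is positive and increasing on $i\le0$ when $B>0$. Choose $B>0$ so that
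$$\sum_i\frac{\sigma_{i+1}-\sigma_{i-1}}2\,W_i^2=s\omega^4=h\omega^7. \tag{16}$$
This is possible because the sum has finitely many nonzero terms and is positive.

*Energy bound.* In the form (3), Eq. (12) reads $V_i-V_{i-1}=-h\sigma_iW_i-\gamma h(V_i+V_{i-1})/2$. Multiply it by $V_i+V_{i-1}=(W_{i+1}-W_{i-1})/h$ and drop the nonpositive friction term. For $\mathcal E_i=V_i^2+\sigma_iW_iW_{i+1}$ we obtain
$$\mathcal E_i-\mathcal E_{i-1}\le(\sigma_i-\sigma_{i-1})W_{i-1}W_i\le(\sigma_i-\sigma_{i-1})\frac{W_{i-1}^2+W_i^2}2 .$$
Since $\mathcal E_i\to0$ as $i\to-\infty$, Eq. (16) gives $\mathcal E_i\le h\omega^7$ for all $i$. For $i\ge0$ we have $0\le\sigma_i\le2$. Using $2W_iW_{i+1}=W_i^2+W_{i+1}^2-h^2V_i^2$, we get
$$V_i^2+\sigma_iW_i^2\le2h\omega^7\qquad(i\ge0). \tag{17}$$

*Item 1.* Let $i_1=\lceil1/(h\omega)\rceil$. For $i\ge i_1$ we have $\sigma_i\ge\omega^2$, so $W_i^2\le2h\omega^5$ by Eq. (17). For $0\le i<i_1$,
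$$|W_i|\le|W_{i_1}|+i_1h\sqrt{2h\omega^7}\le3\sqrt{2h\omega^5}.$$
For $i<0$ we have $0<W_i\le W_0$. Write $b^2=18h\omega^5$.

*Item 2.* The difference $(\sigma_{i+1}-\sigma_{i-1})/(2s)-\chi(is)$ is $O(s)$, and it vanishes for all but $O(1/s)$ indices. So Eq. (16) gives $\sum_i\chi(is)W_i^2=\omega^4+O(b^2)=\omega^4(1+O(h\omega))$.

*Item 3.* The indices $i\le i_0$ contribute at most $b^2/(1-\zeta^{-2})=O(\omega^5)$. The indices $i_0<i<1/s$ contribute $O(b^2/s)=O(\omega^2)$. For $i\ge1/s$ we have $\sigma_i\ge1$. By Eq. (17), the remaining indices therefore contribute at most $2h\omega^7(N+3/s)\le2+6\omega^4$. The total is at most $4$.

*Item 4.* By Eq. (17), the indices $0\le i\le3/s$ contribute at most $(4/s)\cdot2h\omega^7=8\omega^4$. For $i<0$ we have $V_i>0$ and $V_i^2\le\mathcal E_i+2b^2\le4b^2$. Hence
$$\sum_{i<0}V_i^2\le2b\sum_{i<0}V_i=2bW_0/h=O(\omega^5).$$
The total is at most $9\omega^4$. ∎

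### B.2 Proof of Theorem 3.2

We first treat the two simple obstructions. Enlarge the absolute constants $C_j$ if necessary.

**Lemma B.2 (Slope).** *For $\varepsilon\le1$ there is a function on $\mathbb R$ with $|f^{(j)}|\le C_j$ for all $j\ge0$ such that, from $x_0=0$, we have $|f'|=\varepsilon$ on the convex hull of $\{x_k:0\le k\le\theta/\varepsilon^2\}$.*

*Proof.* Take $f(x)=-\sigma(\varepsilon x)$, so that $f'=-\varepsilon$ on $[0,1/\varepsilon]$. While the iterates lie in this interval, each increment lies between $0$ and $\eta\varepsilon/(1-\beta)=\varepsilon/\theta$. ∎

**Lemma B.3 (Ripples).** *Let $\ell,G\in(0,1/2]$ satisfy $\eta\ge\ell^2$ and $\theta\ell\le G$. There is a function on $\mathbb R^2$ with $\|\nabla^jf\|\le C_j(1+G\ell^{1-j})$ for all $j\ge0$ such that, starting from the origin, $\|\nabla f\|\ge G$ on the convex hull of all iterates.*

*Proof.* We prescribe a scalar trajectory and then build the loss around it. Let $x_0=d_0=0$ and
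$$d_{k+1}=\beta d_k+\eta F_k,\qquad x_{k+1}=x_k+d_{k+1}.$$
Use the force $F_k=1$ for $k<K$, where $K$ is the first index with $d_K\ge\ell$. For $k<K$ we have $d_{k+1}-d_k=\eta(1-\theta d_k)\ge\eta/2$. Hence $K-1\le2\ell/\eta$ and $x_{K-1}\le2\ell^2/\eta\le2$.

For $k\ge K$ use $F_k=\chi(x_k/3)+G$. If $d_k\ge\ell$, then $d_{k+1}\ge\beta\ell+\eta\theta\ell=\ell$. So the points $x_{K-1},x_K,\dots$ increase with gaps at least $\ell$.

Put $r=\ell/4$ and define
$$\psi(x)=1-\chi\Big(\frac{2(x-x_{K-1})_+}r\Big)-\sum_{k\ge K}\chi\Big(\frac{2(x-x_k)}r\Big),$$
$$f(x,y)=-3\sigma(x/3)-G\sum_{k\ge K}(x-x_k)\,\chi\Big(\frac{x-x_k}r\Big)+Gr\,\psi(x)\sin(y/r).$$
The function $\psi$ is smooth because $\chi$ is constant near $0$. At each point, at most one term of each sum is nonzero, which gives the derivative bounds. On the half-line $x\ge0$, $y=0$ there are three cases:

- If $x\le x_{K-1}+r$, then $\partial_xf=-1$.
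- If $|x-x_k|\le r$ for some $k\ge K$, then $\partial_xf=-\chi(x/3)-G$.
- Otherwise $\psi(x)=1$, so $\partial_yf=G$.

Thus $\|\nabla f\|\ge G$ on the half-line. Since $\psi(x_k)=0$, we also have $\nabla f(x_k,0)=(-F_k,0)$ for all $k$. Hence $(x_k,0)$ is the HB trajectory. ∎

**Proof of the theorem.** The upper bound is Theorem 2.2. For the lower bound, fix $p$, let $\varepsilon$ be small, and put $\ell=\varepsilon^{1/(4p)}$. Every pair $(\eta,\beta)$ falls into one of three cases.

1. If $\theta\ge\ell^{p-1}$, Lemma B.2 keeps the gradient norm equal to $\varepsilon$ up to index $\lfloor\ell^{p-1}\varepsilon^{-2}\rfloor=\lfloor\varepsilon^{-7/4-1/(4p)}\rfloor$.
2. If $\theta<\ell^{p-1}$ and $\eta\ge\ell^2$, apply Lemma B.3 with $G=\ell^p=\varepsilon^{1/4}$. The gradient norm stays at least $\varepsilon^{1/4}$ forever, and $G\ell^{1-j}\le1$ for $j\le p+1$.
3. If $\theta<\ell^{p-1}$ and $\eta<\ell^2$, then $h\le\sqrt2\,\ell$ and $\gamma=\theta h\le2\varepsilon^{1/4}$. Theorem 3.1 with $\omega=2\varepsilon^{1/4}$ keeps the gradient norm at least $\varepsilon/250$ up to index $\lfloor1/(h\omega^7)\rfloor=\Omega(\varepsilon^{-7/4-1/(4p)})$.

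In each case the bound holds on the convex hull of the iterates. The gap and the derivatives of orders $2,\dots,p+1$ are bounded by a constant $M$ that depends only on $p$.

Now let $(\eta,\beta)$ and a small accuracy $\varepsilon'$ be given. Apply the construction to $(\eta/M,\beta)$ with $\varepsilon=500M\varepsilon'$. The function $f/M$, with the same starting point, belongs to $\mathcal F_p$. HB on it with parameters $(\eta,\beta)$ has the same iterates, and its gradient norm on their hull is at least $2\varepsilon'$. This proves the lower bound on $N_p$.

For the last assertion, let $\ell=c_0/2$ and let $\varepsilon$ be small.

- If $\theta\ge\varepsilon^{1/4}$, use Lemma B.2.
- If $\theta<\varepsilon^{1/4}$ and $\eta\ge\ell^2$, use Lemma B.3 with $G=1/2$.
- Otherwise $h\le c_0$ and $\gamma\le\varepsilon^{1/4}$, and we use Theorem 3.1 with $\omega=2\varepsilon^{1/4}$.

All derivative bounds are now absolute. In each case the gradient norm on the hull stays at least $\varepsilon/250$ for $\Omega(\varepsilon^{-7/4})$ iterations. ∎

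### B.3 Proof of Corollary 3.3

*Item 1.* From $h^2\le2\eta$ and $1-\beta\le\gamma h$ we get $h^2\le2a_p$ and $h^p\le(2a_p)^{(p+1)/2}\gamma$. For small $a_p$, this gives $h\le c$ and $h\le cp^{-3}\gamma^{1/p}$. If $\gamma\le c$, Theorem 2.1 shows that $g_k\to0$.

If $\gamma>c$, then $\theta=\gamma/h\ge1$, and the classical argument applies. With $d_k=x_k-x_{k-1}$, the descent lemma and $\eta g_k=\beta d_k-d_{k+1}$ give
$$f_{k+1}+\frac\beta{2\eta}\|d_{k+1}\|^2\le f_k+\frac\beta{2\eta}\|d_k\|^2-\Big(\theta-\frac12\Big)\|d_{k+1}\|^2 .$$
Hence $d_k\to0$, and so $g_k\to0$.

*Item 2.* Let $\ell=\frac12(1-\beta)^{1/(p+1)}$ and $G=\ell^p$. Let $M$ be as in Appendix B.2, and take $b_p\ge2^{p-1}M$. The step size $\eta'=\eta/M$ then satisfies $\eta'\ge2^{p+1}\ell^2$. It follows that $(1-\beta)\ell/\eta'=(2\ell)^{p+1}\ell/\eta'\le G$. So Lemma B.3 applies to $(\eta',\beta)$. Dividing its function by $M$ gives a member of $\mathcal F_p$ on which HB with parameters $(\eta,\beta)$ has $\|\nabla f(x_k)\|\ge G/M$ for all $k$. ∎
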